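# Sequential Probability Assignment Via Calibration: Two Indices Determine the Tracking Regret of Finite Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study prediction of an individual sequence under logarithmic loss when both the forecaster and a time-varying comparator use a given exponential family. For every family on a finite alphabet, we determine the minimax tracking regret up to a polylogarithmic factor, with no curvature assumption and no bound on the parameters. The result covers a scale of variation measures that includes the natural parameter, the Hellinger distance and the mean parameter. The rates are governed by two polyhedral indices of the family, and one deterministic algorithm attains all of them at once. We illustrate the theory on graphical models, and on families for which bounded Hellinger variation already forces nearly linear regret.**

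## I. Introduction

In *sequential probability assignment*, a forecaster receives arbitrary symbols $x_1,x_2,\ldots$ from an alphabet $\mathcal X$. It announces a distribution before each symbol and pays the negative logarithm of the probability it gave to that symbol. We consider *proper* strategies, which always announce a member $p_{\theta_t}$ of a fixed exponential family. The *tracking regret* on a time interval $I$ against parameters $\boldsymbol u=(u_t)$ is

$$\mathrm{Reg}_I(\boldsymbol u)\triangleq\sum_{t\in I}\log\frac{p_{u_t}(x_t)}{p_{\theta_t}(x_t)}.$$

Raginsky, Marcia, Silva and Willett [1, Theorem 3.1] bound the regret of mirror descent over $T$ rounds by $O(\log T+TV)$, where $V=\sum_t\|u_{t+1}-u_t\|$. They assume bounded sufficient statistics, and they confine all parameters to a closed convex set $\Lambda$ on which the Fisher information has eigenvalues in $[2H_1,2H_2]$, with $H_1>0$. Such a set is compact. On a finite alphabet, it keeps all probabilities away from zero.

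In this paper, we remove that restriction for finite alphabets. We also allow variation to be measured in any of the metrics

$$\rho_0(u,u')\triangleq\|u-u'\|,\qquad \rho_\nu(u,u')\triangleq\nu^{-1}\|p_u^\nu-p_{u'}^\nu\|,\quad 0<\nu\le1,$$

where powers are taken coordinatewise. We attach two numbers $1\le r\le R<\infty$ to the family and prove that, for a variation budget $V\le T$, the minimax regret equals

$$\Gamma_\nu(T,V)\triangleq T^\gamma+T^{\frac b{1+b}}V^{\frac1{1+b}}\tag{1.1}$$

up to a factor $O(\log^5T)$, where

$$\gamma\triangleq\frac{r-1}{2r-1},\qquad b\triangleq\max\Big\{\frac12,\ 1-\frac1r+\nu,\ R\nu\Big\}.$$

| Variation measured in | Exponent $b$ | Second term of (1.1) when $r=R=1$ |
|---|---|---|
| natural parameter ($\nu=0$) | $\max\{1/2,\,1-1/r\}$ | $T^{1/3}V^{2/3}$ |
| Hellinger distance ($\nu=1/2$) | $\max\{3/2-1/r,\,R/2\}$ | $T^{1/3}V^{2/3}$ |
| mean parameter ($\nu=1$) | $R$ | $\sqrt{TV}$ |

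The result has three further features.

- The algorithm knows none of $T,V,\nu,r,R$, and its guarantee holds on every time interval.
- It can retain the guarantee of any given strategy on a compact set $\Lambda$, including that of [1], at an additive cost $O(\log T)$.
- Both indices are needed: $R$ can be arbitrarily large while $r\le3/2$. Thus a family can be easy against constant comparators and very hard against drifting ones.

Under curvature assumptions, the bound of [1] has been improved considerably. Baby and Wang [2], [3] obtained the rate $\widetilde O(1+T^{1/3}V^{2/3})$ for strongly convex and exp-concave losses, and [4]–[7] refined the admissible domains and the dependence on dimension. For example, [5, Theorem 3] gives $O\big(H_1^{-1}\log T+H_1^{-1/3}T^{1/3}V^{2/3}\log^{4/3}T\big)$ in the setting of [1]. These bounds diverge as $\Lambda$ grows. Convexity alone gives $\widetilde O\big(\sqrt{(U^2+UV)T}\big)$ against comparators of norm at most $U$ [8]. For $\nu=0$, our bound involves no $U$, and its exponents of $T$ are strictly below $1/2$.

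The closest work is that of Zhang, Wang, Zhao and Jamieson [9] on portfolio selection. For the family of *all* distributions on $\mathcal X$, it yields the last two rates in the table, with smaller logarithmic factors than ours. Its predictions are mixtures, which generally leave a smaller family.

Proper prediction against constant comparators was studied by Azoury and Warmuth [10]. Grünwald and de Rooij [11] and Grünwald and Kotłowski [12] showed that, in one-parameter families, its cost involves the ratio of the data variance to the model variance. Our index $r$ measures how quickly this ratio can diverge. Slow rates for proper learners are also known in regression models [13], [14], and $T^\gamma$ is the rate associated with a Bernstein condition of exponent $1/r$ [15].

Our algorithm plays a best response to a calibrated forecast [16]. It builds that forecast by defensive forecasting [17], using a linear program as in [18]. The contribution of this paper is the analysis leading to (1.1), together with the matching lower bound.

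## II. Exponential families and their indices

Let $|\mathcal X|=n<\infty$, let $p_0$ be a positive distribution on $\mathcal X$, and let

$$p_\theta(x)=p_0(x)\exp\big(\langle\theta,\phi(x)\rangle-\Phi(\theta)\big),\qquad\theta\in\mathbb R^d.$$

We use a minimal representation, so $\phi(\mathcal X)$ affinely spans $\mathbb R^d$, with $d\ge1$. Some restriction on the alphabet is necessary. If $p_0$ is uniform on $[0,1]$ and $\phi(x)=x$, then $\sup_\theta p_\theta(1)=\infty$, and the regret is unbounded after one round.

Throughout, $c$ and $C$ are positive constants that depend only on the family and may change from line to line. We write $\wedge$ for the minimum.

Let $\mathcal A$ be the space of functions $x\mapsto a+\langle v,\phi(x)\rangle$. An *energy* is a function $g\in\mathcal A$ with $\min g=0$. Energies correspond bijectively to parameters through $g_\theta=\max_y\langle\theta,\phi(y)\rangle-\langle\theta,\phi\rangle$, and

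$$p_\theta=\frac{p_0e^{-g_\theta}}{Z_\theta},\qquad \min p_0\le Z_\theta\le1,\qquad \frac1{Z_\theta}=\max_x\frac{p_\theta(x)}{p_0(x)}.\tag{2.1}$$

For every positive distribution $Q$, there is a unique parameter $\theta(Q)$ such that $Q$ and $p_{\theta(Q)}$ give the same expectation to every member of $\mathcal A$ [19]. Put $h^2(\theta,u)=\sum_x(\sqrt{p_\theta(x)}-\sqrt{p_u(x)})^2$. Since $\log(p_u/p_\theta)\in\mathcal A$,

$$\mathbb E_Q\log\frac{p_u}{p_{\theta(Q)}}=-D(p_{\theta(Q)}\|p_u)\le-h^2(\theta(Q),u).\tag{2.2}$$

The metric $\rho_1$ is equivalent to the distance between mean parameters. Indeed, let $M$ have rows $(1,\phi(x))$ and let $W=\operatorname{diag}(p_\theta)$. The derivative of $p_\theta$ with respect to its mean is a submatrix of $WM(M^\top WM)^{-1}$, which is bounded uniformly over positive diagonal $W$ [20].

For nonempty $S\subseteq\mathcal X$, let $\operatorname{span}S$ be the set of common zeros of the functions in $\mathcal A$ that vanish on $S$. Define $\operatorname{face}S$ in the same way, using only nonnegative functions. It consists of the symbols mapped into the smallest face of $\operatorname{conv}\phi(\mathcal X)$ containing $\phi(S)$; such sets are called facial in [21]. As there are finitely many subsets, one constant $C_0\ge1$ serves in all of the following facts.

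- **(P1)** If $x\in\operatorname{span}S$ and $f\in\mathcal A$, then $|f(x)|\le C_0\max_S|f|$.
- **(P2)** If $x\notin\operatorname{face}S$, some $f\in\mathcal A$ satisfies $0\le f\le C_0$, $f|_S=0$ and $f(x)=1$.
- **(P3)** If $x\in\operatorname{face}S$, some vector $\Delta\perp\mathcal A$ satisfies $\Delta\ge\mathbf 1_{\{x\}}-C_0\mathbf 1_S$.
- **(P4)** Suppose that a system of constraints of the forms $f(x)=y_x$ and $f(x)\ge y_x$ is solvable in $\mathcal A$. If $f\in\mathcal A$ violates each constraint by at most $\delta$, then some solution lies within $C_0\delta$ of $f$ in the supremum norm.

The first two follow from the definitions. For (P3), the average of $\phi$ over $S$ lies in the relative interior of the face, so it equals $\mathbb E_P\phi$ for a distribution $P$ with $P(x)>0$. Take $\Delta=(P-\mathbf 1_S/|S|)/P(x)$. Fact (P4) is Hoffman's error bound [22].

The *fiber* of an energy $g$ at level $\tau>0$ is the polyhedron

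$$\mathcal E_\tau(g)\triangleq\{g'\in\mathcal A:\ g'=g\text{ on }\{g<\tau\},\ \ g'\ge\tau\text{ elsewhere}\}.$$

Its lower envelope $\mathsf L_\tau g(x)\triangleq\min_{g'\in\mathcal E_\tau(g)}g'(x)$ is nondecreasing in $\tau$ and satisfies $g\wedge\tau\le\mathsf L_\tau g\le g$. The two indices are

$$\begin{aligned}
r&\triangleq\inf\big\{\tau\ge1:\ \operatorname{face}\{g\le1\}\subseteq\operatorname{span}\{g\le\tau\}\text{ for every energy }g\big\},\\
R&\triangleq\inf\big\{\tau\ge1:\ \text{every energy }g\text{ admits }\tilde g\in\mathcal A\text{ with }g\wedge1\le\tilde g\le\mathsf L_\tau g\big\}.
\end{aligned}$$

Informally, a statistic with variance $\varepsilon$ under $Q$ can have variance as small as $\varepsilon^r$ under $p_{\theta(Q)}$. Members of the family that differ only in probabilities below $\varepsilon^R$ are all dominated by one member, up to a factor $1+O(\varepsilon)$.

**Lemma 2.1.** We have $1\le r\le R<\infty$.

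*Proof:* Fix an energy $g$ and a large constant $K$. One of the intervals $(K^i,K^{i+1}]$, $0\le i<n$, contains no value of $g$. For this $i$, put $S=\{g\le K^i\}$. By (P3), $g\le nC_0K^i\le K^{i+1}$ on $\operatorname{face}S$, so $\operatorname{face}S=S$.

Summing the functions in (P2) gives $f\in\mathcal A$ with $f|_S=0$ and $1\le f\le nC_0$ off $S$. By (P4), some $g_0\in\mathcal A$ agrees with $g$ on $S$ and has $|g_0|\le C_0K^i$. Then $\tilde g=g_0+(C_0+1)K^if$ agrees with $g$ on $S$ and lies in $[K^i,K^{i+1}]$ elsewhere. Hence $g\wedge1\le\tilde g\le g\wedge K^n$, and $R\le K^n$.

Next, let $\tau>R$, take $\tilde g$ from the definition of $R$, and let $f\in\mathcal A$ vanish on $\{g\le\tau\}$. For small $\delta>0$, both $g\pm\delta f$ belong to $\mathcal E_\tau(g)$, so $g-\tilde g\ge\delta|f|$. The nonnegative function $g-\tilde g\in\mathcal A$ vanishes on $\{g\le1\}$, and therefore on its face. So does $f$, which proves $r\le\tau$. ■

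The next lemma replaces strong convexity.

**Lemma 2.2.** There is a constant $C_1\ge e$ for which the following holds with $\tau_s\triangleq r\log(C_1/s)$. Let $Q$ be positive, $\theta=\theta(Q)$, $s\in(0,1]$ and $Q(x)\ge s/2$. Then $g_\theta(x)\le C_0\tau_s$, and every $u\in\mathbb R^d$ satisfies at least one of:

(i) $h^2(\theta,u)\ge cs$;

(ii) $x\in\operatorname{span}\{g_u<\tau_s\}$ and $h^2(\theta,u)\ge cs^r\big(g_\theta(x)-g_u(x)\big)^2$.

*Proof:* Let $S=\{p_\theta\ge s/(4nC_0)\}$. Then $x\in\operatorname{face}S$, since otherwise (P2) would give $s/2\le\mathbb E_Qf=\mathbb E_{p_\theta}f\le s/4$.

If $p_{\theta'}\ge p_\theta/4$ on $S$, then $g_{\theta'}\le\log(C/s)$ on $S$ by (2.1), where we may take $C\ge e$. Apply the definition of $r$ to $g_{\theta'}/\log(C/s)$. With $C_1>C$, we obtain

$$x\in\operatorname{span}\{g_{\theta'}<\tau_s\}.\tag{2.3}$$

The choice $\theta'=\theta$ and (P1) prove the first assertion.

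Write $h^2=h^2(\theta,u)$. If $h^2>1$, or if $p_u<p_\theta/4$ somewhere on $S$, then (i) holds. Otherwise (2.3) applies to $u$ and to $(\theta+u)/2$, whose distribution is $\sqrt{p_\theta p_u}/(1-h^2/2)$. Put $a=\log(p_u/p_\theta)$. By (P1) and (2.1), some $y$ satisfies $\sqrt{p_\theta(y)p_u(y)}\ge cs^r$ and $|a(y)|\ge|a(x)|/C_0$. Consequently,

$$h^2\ge2\sqrt{p_\theta(y)p_u(y)}\,\big(\cosh(a(y)/2)-1\big)\ge cs^ra(x)^2.$$

Finally, $a(x)$ differs from $g_\theta(x)-g_u(x)$ by $|\log(Z_\theta/Z_u)|$, which is at most $Ch$ by (2.1). This gives (ii). ■

An energy can change greatly under a move that is small in $\rho_\nu$. We therefore replace it by a Lipschitz minorant, using McShane's infimal convolution.

**Lemma 2.3.** For each $\tau\ge1$ there are functions $G_u^\tau:\mathcal X\to[0,C_0\tau]$ such that $\mathsf L_\tau g_u\le G^\tau_u\le g_u$ and

$$\|G^\tau_u-G^\tau_{u'}\|_\infty\le C\tau e^{\nu\tau}\rho_\nu(u,u')\qquad\text{for all }\nu\in[0,1].\tag{2.4}$$

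Moreover, $G_u^\tau(x)=g_u(x)$ whenever $x\in\operatorname{span}\{g_u<\tau\}$.

*Proof:* Put $K=C_0\tau$ and $\delta(u,u')=\|g_u\wedge(\tau+1)-g_{u'}\wedge(\tau+1)\|_\infty$. Define

$$G_u^\tau(x)=K\wedge\inf_{u'}\big\{g_{u'}(x)+K\delta(u,u')\big\}.$$

This is at most $g_u(x)$ and is $K$-Lipschitz in $u$ with respect to $\delta$.

Applying (P4) to the zero function shows that $\mathsf L_\tau g_u\le K$. Thus terms with $\delta(u,u')\ge1$ are at least $\mathsf L_\tau g_u(x)$. If $\delta(u,u')<1$, then $g_{u'}$ violates the constraints of $\mathcal E_\tau(g_u)$ by at most $\delta(u,u')$, and (P4) gives the same conclusion. Hence $G_u^\tau\ge\mathsf L_\tau g_u$. The last assertion follows because all members of the fiber agree on $\operatorname{span}\{g_u<\tau\}$.

Clearly $\delta\le C\rho_0$. For $\nu>0$, we have $e^{-\nu g_u}=(p_u/p_0)^\nu/\max(p_u/p_0)^\nu$, and the denominator is at least one. Therefore

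$$\delta(u,u')\le\nu^{-1}e^{\nu(\tau+1)}\|e^{-\nu g_u}-e^{-\nu g_{u'}}\|_\infty\le Ce^{\nu\tau}\rho_\nu(u,u'),$$

which proves (2.4). ■

## III. Sequential probability assignment using calibration

### A. The algorithm

We divide time into epochs of lengths $N=2,4,8,\ldots$ and restart in each epoch. Fix an epoch, number its rounds $1,\ldots,N$, and put $B=\log(eN)$.

Let $\mathcal Q$ be the set of distributions proportional to vectors in $\{1,\ldots,N+1\}^{\mathcal X}$. Write $g_Q=g_{\theta(Q)}$. By Lemma 2.2, $0\le g_Q\le CB$ for $Q\in\mathcal Q$.

A *test* consists of a symbol $x$, a time interval $I$ within the epoch, and a function on $\mathcal Q$ of the form

$$F(Q)=\operatorname{clip}_{[-1,1]}\big(\alpha+\beta g_Q(x)\big)\,\mathbf 1\{Q(x)\in J,\ g_Q(x)\in J'\},$$

where $\alpha,\beta\in[-1,1]$ and $J,J'$ are real intervals. Its payoff in round $t$, for forecast $Q$ and outcome $y$, is

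$$\xi_t(Q,y)=\mathbf 1\{t\in I\}\Big[F(Q)\big(\mathbf 1\{y=x\}-Q(x)\big)-F(Q)^2Q(x)\Big].$$

Let $\mathcal T$ be the set of distinct tests with $N\alpha,N\beta\in\mathbb Z$. Since $|\mathcal Q|\le(N+1)^n$, we have $|\mathcal T|\le N^C$.

**Algorithm 1** (one epoch). Set $S_i=0$ for all $i\in\mathcal T$. For $t=1,\ldots,N$:

1. Find a distribution $w_t$ on $\mathcal Q$ that minimizes $\max_y\sum_{i\in\mathcal T}e^{S_i}\,\mathbb E_{Q\sim w_t}e^{\xi^i_t(Q,y)}$.
2. Predict with $\theta_t=\mathbb E_{Q\sim w_t}\theta(Q)$.
3. Observe $x_t$ and add $\mathbb E_{Q\sim w_t}\xi^i_t(Q,x_t)$ to each $S_i$.

The algorithm is deterministic and proper. Step 1 is a linear program whose size is polynomial in $N$ for a fixed alphabet. We use the notation

$$\zeta_x(t,Q)=\mathbf 1\{x_t=x\}-Q(x),\qquad \mathbb S_I[Y]=\sum_{t\in I}\mathbb E_{Q\sim w_t}Y(t,Q).$$

**Lemma 3.1.** For every data sequence and every test $(x,I,F)$, we have $\mathbb S_I[F\zeta_x-F^2Q(x)]\le CB$.

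*Proof:* Since $e^z\le1+z+z^2$ for $|z|\le1$, every test satisfies

$$\textstyle\sum_yQ(y)e^{\xi_t(Q,y)}\le1.\tag{3.1}$$

For any distribution $P$, the point $Q\propto1+\lfloor NP\rfloor$ of $\mathcal Q$ satisfies $P\le(1+n/N)Q$. By the minimax theorem, the value in Step 1 is therefore at most $(1+n/N)\sum_ie^{S_i}$. Jensen's inequality shows that Step 3 multiplies $\sum_ie^{S_i}$ by at most $1+n/N$. Thus $S_i\le n+\log|\mathcal T|\le CB$ throughout the epoch.

For a test outside $\mathcal T$, rounding $\alpha$ and $\beta$ changes each payoff by at most $CB/N$. ■

The coarea formula extends this bound to weights that are chosen in hindsight.

**Lemma 3.2.** Fix $x$, $I$ and $s\in(0,1]$, and let $\chi(Q)=\mathbf 1\{s/2<Q(x)\le s\}$. Let $\psi(Q)$ be either $g_Q(x)$ or identically zero. Let $(v_t)_{t\in I}$ be any real sequence, with total variation $\mathrm{TV}(v)$, and suppose that $|\psi|,|v_t|\le K$, where $K\ge1$. Put $a(t,Q)=\psi(Q)-v_t$. Then, for $0<\eta\le1$ and $0<\eta'\le1/(2K)$,

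$$\mathbb S_I\big[\chi\,(a\zeta_x-\eta s|a|-\eta'sa^2)\big]\le CB\Big(\frac{\mathrm{TV}(v)}\eta+\frac1{\eta'}\Big).$$

*Proof:* With $v^*=\max_{t\in I}v_t$, the positive part of $a$ decomposes as

$$a_+=(\psi-v^*)_++\int_{-\infty}^{v^*}\mathbf 1\{v_t\le z<\psi\}\,dz\ \triangleq\ a_1+a_2.$$

Lemma 3.1 with $F=\eta'\chi a_1$ gives $\mathbb S_I[\chi(a_1\zeta_x-\eta'sa_1^2)]\le CB/\eta'$.

For $z<v^*$, the set $\{t\in I:v_t\le z\}$ is a proper subset of $I$. Its number of maximal intervals is thus at most the number of times that $\mathbf 1\{v_t\le z\}$ changes. The integral of the latter number over $z$ is $\mathrm{TV}(v)$. Apply Lemma 3.1 on each maximal interval with $F=\eta\chi\mathbf 1\{\psi>z\}$, and integrate over $z$. This gives

$$\mathbb S_I[\chi a_2(\zeta_x-\eta s)]\le CB\,\mathrm{TV}(v)/\eta.$$

As $0\le a_1,a_2\le a_+$, adding the two bounds handles the positive part. The negative part is symmetric, with $\min_tv_t$ in place of $v^*$ and tests of the opposite sign. ■

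### B. Tracking regret of the algorithm

Let $V^\nu_I(\boldsymbol u)$ be the sum of $\rho_\nu(u_t,u_{t+1})$ over consecutive times in $I$. We can now state the main result.

**Theorem 3.3.** For every exponential family on a finite alphabet, there is a constant $C$ such that Algorithm 1 satisfies

$$\mathrm{Reg}_I(\boldsymbol u)\le C\,(\log T)^5\;\Gamma_\nu\big(|I|,V_I^\nu(\boldsymbol u)\big)$$

simultaneously for all data sequences, all $T\ge2$, all intervals $I\subseteq\{1,\ldots,T\}$, all $\nu\in[0,1]$ and all sequences $\boldsymbol u$ in $\mathbb R^d$.

*Proof:* The interval meets $O(\log T)$ epochs, each of length at most $T+1$, and $\Gamma_\nu$ is nondecreasing in both arguments. It therefore suffices to prove the bound $CB^4\Gamma_\nu$ for an interval within one epoch.

Write $V=V_I^\nu(\boldsymbol u)$ and $h^2=h^2(\theta(Q),u_t)$. Fix $\varepsilon\in[1/N,1]$, and put $\sigma=\log(C_1/\varepsilon)$ and $\tau=R\sigma+1\le CB$. Define

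$$A_x(t,Q)=g_Q(x)-G^\tau_{u_t}(x),\qquad\text{so that }|A_x|\le CB.$$

*Step 1: a one-round inequality.* Fix $t$ and $Q$, and abbreviate $u=u_t$, $\theta=\theta(Q)$. Since $G^\tau_u\le g_u$,

$$\log\frac{p_u(x_t)}{p_\theta(x_t)}\le\sum_xA_x\zeta_x+\mathbb E_Q[g_\theta-G^\tau_u]+\log\frac{Z_\theta}{Z_u}.$$

The definition of $R$, applied to $g_u/\sigma$, gives an energy $g_{\tilde u}$ with

$$g_u\wedge\sigma\le g_{\tilde u}\le\mathsf L_\tau g_u\le G^\tau_u\le g_u.$$

In particular, $0\le e^{-g_{\tilde u}}-e^{-g_u}\le\varepsilon$. Hence $\log(Z_{\tilde u}/Z_u)\le C\varepsilon$ and $h^2(u,\tilde u)\le\|p_u-p_{\tilde u}\|_1\le C\varepsilon$. By (2.2) and the triangle inequality for $h$,

$$\mathbb E_Q[g_\theta-G^\tau_u]+\log\frac{Z_\theta}{Z_u}\le\mathbb E_Q\log\frac{p_{\tilde u}}{p_\theta}+C\varepsilon\le-\frac{h^2}2+C\varepsilon.$$

The loss is convex in the parameter, so averaging over $w_t$ yields

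$$\mathrm{Reg}_I(\boldsymbol u)\le\sum_x\mathbb S_I[A_x\zeta_x]-\tfrac12\mathbb S_I[h^2]+C\varepsilon|I|.\tag{3.2}$$

Fix $x$. We group forecasts into buckets $s/2<Q(x)\le s$, where $s\in\{1,\frac12,\frac14,\ldots\}$ and $s\ge\varepsilon$. There are at most $CB$ buckets.

*Step 2: forecasts outside the buckets.* Let $\chi_0$ be their indicator. They satisfy $Q(x)<\varepsilon$, and $|\zeta_x|\le\zeta_x+2Q(x)$. Lemma 3.1 with $F=\chi_0$ gives

$$\mathbb S_I[\chi_0A_x\zeta_x]\le CB(\varepsilon|I|+B).\tag{3.3}$$

Now fix a bucket, with indicator $\chi$. Since $r\le R$ and $s\ge\varepsilon$, we have $\tau_s\le\tau$. Split $A_x=a+a'$, where

$$a=g_Q(x)-G^{\tau_s}_{u_t}(x),\qquad a'=G^{\tau_s}_{u_t}(x)-G^\tau_{u_t}(x).$$

Both terms are at most $CB$ in absolute value.

*Step 3: the term $a'$.* In case (ii) of Lemma 2.2, Lemma 2.3 shows that $a'=0$. In case (i), $s\le Ch^2$. Thus, for $\eta=c/B$ and $\eta'=c/B^2$ with $c$ small, we have $\eta s|a'|+\eta's(a')^2\le h^2/(4n)$ throughout the bucket.

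The term $a'$ does not depend on $Q$. By (2.4), its total variation is at most $CB\varepsilon^{-R\nu}V\le CB\varepsilon^{-b}V$. Lemma 3.2 with $\psi=0$ gives

$$\mathbb S_I[\chi a'\zeta_x]\le\frac{\mathbb S_I[\chi h^2]}{4n}+CB^3(1+\varepsilon^{-b}V).\tag{3.4}$$

*Step 4: the term $a$.* In both cases of Lemma 2.2, we have $s^ra^2\le CB^2h^2$. Choose

$$\eta=\max\{\varepsilon/s,\ \varepsilon^{1/2}s^{r/2-1}\}\le1,\qquad\eta'=c\,\varepsilon^{1-1/r}/B^2,$$

with $c$ small. Using $\varepsilon^{1-1/r}s\le\varepsilon+s^r$ for the second line, we get

$$\begin{aligned}
\eta s|a|&\le CB\varepsilon+CB\sqrt\varepsilon\,h\le CB^2\varepsilon+h^2/(8n),\\
\eta'sa^2&\le C\varepsilon+h^2/(8n).
\end{aligned}$$

By (2.4), the total variation of $G^{\tau_s}_{u_t}(x)$ is at most $CBs^{-r\nu}V$. As a function of $s$, the ratio $s^{-r\nu}/\eta$ is a power function on each of $[\varepsilon,\varepsilon^{1/r}]$ and $[\varepsilon^{1/r},1]$. Its values at the three endpoints are

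$$\varepsilon^{-r\nu},\qquad\varepsilon^{-(1-1/r+\nu)},\qquad\varepsilon^{-1/2},$$

so it never exceeds $\varepsilon^{-b}$. Lemma 3.2 with $\psi=g_Q(x)$ now gives

$$\mathbb S_I[\chi a\zeta_x]\le\frac{\mathbb S_I[\chi h^2]}{4n}+CB^2\varepsilon\,\mathbb S_I[\chi]+CB^3\big(\varepsilon^{1/r-1}+\varepsilon^{-b}V\big).\tag{3.5}$$

*Step 5: choice of $\varepsilon$.* Sum (3.3)–(3.5) over buckets and symbols. For each symbol the buckets are disjoint, so the Hellinger terms are absorbed by the negative term in (3.2). We obtain

$$\mathrm{Reg}_I(\boldsymbol u)\le CB^4\big(\varepsilon|I|+\varepsilon^{1/r-1}+\varepsilon^{-b}V\big).$$

If $V\le|I|$, the choice $\varepsilon=\max\{|I|^{-r/(2r-1)},(V/|I|)^{1/(1+b)}\}$ proves the claim. If $V>|I|$, then $\Gamma_\nu\ge|I|$. In this case it is enough to note that the algorithm loses at most $CB$ per round and that the comparator's loss is nonnegative. ■

For the variation used in [1], the theorem reads as follows.

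**Corollary 3.4.** Let $\bar\gamma=\max\{1/3,\gamma\}<1/2$. Every sequence in $\mathbb R^d$ with $V=\sum_{t<T}\|u_{t+1}-u_t\|$ satisfies

$$\mathrm{Reg}_{[1,T]}(\boldsymbol u)\le C(\log T)^5\big(T^\gamma+T^{\bar\gamma}V^{1-\bar\gamma}\big).$$

**Remark 3.1.** Let $(\theta'_t)$ be any strategy with values in a compact set $\Lambda$. We can preserve Theorem 3.3 while losing only $O(\log T)$ more than this strategy over the first $T$ rounds. Constants in this remark may depend on $\Lambda$.

For $u\in\Lambda$ and $\theta=\theta(Q)$, put $a=\log(p_u/p_\theta)$ and $v=\theta-u$. We have $|a|\le C\|v\|$, and Lemma 2.2 gives $|a(x)|\le C\log(e/Q(x))$. Hence $\mathbb E_Q[a^2e^{\eta|a|}]\le C(1\wedge\|v\|^2)$ for all small $\eta>0$. Also,

$$-\mathbb E_Qa=\int_0^1z\,v^\top\nabla^2\Phi(u+zv)\,v\,dz\ge c(1\wedge\|v\|^2),$$

as one sees by restricting the integral to $z\|v\|\le1$. It follows that $\mathbb E_Qe^{\eta a}\le1$ for a small constant $\eta$.

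Thus the payoff $\eta\log(p_{\theta'_t}(y)/p_{\theta(Q)}(y))$ satisfies (3.1). Add it to Algorithm 1 with initial score $\log|\mathcal T|$. The proof of Lemma 3.1 still applies, and it shows that the new score increases by at most $n+\log2$. By convexity, the excess loss over $(\theta'_t)$ is at most $(n+\log2)/\eta$ per epoch.

### C. A matching lower bound

In this subsection, constants may also depend on $\nu$.

**Theorem 3.5.** Fix a family on a finite alphabet and $\nu\in[0,1]$. For every proper strategy, every $T\ge1$ and every $V\in[0,T]$, there are data and a comparator with $V^\nu_{[1,T]}(\boldsymbol u)\le V$ and $\mathrm{Reg}_{[1,T]}(\boldsymbol u)\ge c\,\Gamma_\nu(T,V)$.

*Proof:* We give one random construction for each entry in the maximum defining $b$. The second also produces $T^\gamma$. In each construction, the variation bound holds for every realization.

The first two share a block argument. Let $Q$ be positive, let $p=p_{\theta(Q)}$, and fix $f\in\mathcal A$. Draw the data independently from $Q$. By (2.2), no proper strategy has smaller expected loss than $p$.

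Divide time into $k\le T$ blocks with lengths in $[m/2,2m]$, where $m=T/k$. On each block, the comparator uses $p_\pm\propto pe^{\pm\delta f}$, with $\delta\le1$. It chooses the sign of the block sum $Y=\sum_t(f(x_t)-\mathbb E_Qf)$. Its gain over $p$ on that block is at least $\delta|Y|-C\delta^2m\operatorname{Var}_pf$. Furthermore,

$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}},\qquad\mathbb EY^4\le3(\mathbb EY^2)^2+C\,\mathbb EY^2.$$

If $m\operatorname{Var}_Qf$ is bounded below by a positive constant, the expected regret is therefore at least

$$k\Big(c\delta\sqrt{m\operatorname{Var}_Qf}-C\delta^2m\operatorname{Var}_pf\Big).\tag{3.6}$$

*The exponent $1/2$.* Take $Q=p=p_0$, a nonconstant $f$, and $\delta=\delta_0/\sqrt m$ for a small constant $\delta_0$. Then (3.6) is at least $c\delta_0k$. The variation is zero if $k=1$, and at most $C\delta_0k^{3/2}T^{-1/2}$ otherwise.

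Choose the smallest $k\ge1$ with $k^{3/2}T^{-1/2}\ge V$. For small $\delta_0$, the variation is at most $V$, and the expected regret is at least $c\max\{1,T^{1/3}V^{2/3}\}$.

*The exponent $\beta=1-1/r+\nu$.* We first find an energy $g$, a function $f\in\mathcal A$ and a symbol $x^*$ such that

$$f=0\text{ on }\{g<r\},\qquad x^*\in\operatorname{face}\{g\le1\},\qquad f(x^*)\ne0.\tag{3.7}$$

If $r=1$, take $f=g$ to be any energy whose smallest positive value is $g(x^*)=1$.

If $r>1$, take energies $g_j$ that violate the condition defining $r$ at levels $\tau_j\uparrow r$. Along a subsequence, the sets $S=\{g_j\le1\}$ and $U=\{g_j\le\tau_j\}$ are fixed, as is a zero $x^0$ of $g_j$. Some $f\in\mathcal A$ vanishes on $U$ but not at a point $x^*\in\operatorname{face}S$. Consider the levels $\tau$ for which some $g\in\mathcal A$ satisfies

$$g\ge0,\qquad g(x^0)=0,\qquad g\le1\text{ on }S,\qquad g\ge\tau\text{ off }U.$$

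They form a projection of a polyhedron, which is closed and so contains $r$. This proves (3.7).

Let $\varepsilon=m^{-1/(2r-1)}$ and $p\propto p_0\varepsilon^g$. Take $\Delta$ from (P3) for $x^*$ and $\{g\le1\}$. For a small constant $c'$, the distribution $Q=p+c'\varepsilon\Delta$ satisfies $Q\ge p/2$, $Q(x^*)\ge c'\varepsilon$ and $p_{\theta(Q)}=p$. A zero of $g$ has $Q$-probability at least $c$, and $f$ vanishes there. Consequently,

$$\operatorname{Var}_Qf\ge c\varepsilon,\qquad\operatorname{Var}_pf\le C\varepsilon^r.$$

Since $\sqrt{m\varepsilon}=m\varepsilon^r=m^\gamma\ge1$, a small constant $\delta$ makes (3.6) at least $c\delta km^\gamma=c\delta T\varepsilon^r$.

We have $|\log(p_\pm/p)|\le\delta|f|+C\delta\varepsilon^r$, and $p\le C\varepsilon^r$ wherever $f\ne0$. A switch therefore costs at most $C\delta\varepsilon^{r\nu}$ in $\rho_\nu$. The variation is zero if $k=1$, and otherwise at most

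$$C\delta k\varepsilon^{r\nu}=C\delta T\varepsilon^{r(1+\beta)}.$$

Choose the smallest $k\ge1$ with $T\varepsilon^{r(1+\beta)}\ge V$; the value $k=T$ qualifies. If $k>1$, minimality gives $T\varepsilon^{r(1+\beta)}\le CV$. For small $\delta$, the variation is thus at most $V$, and the expected regret is at least $c\max\{T^\gamma,T(V/T)^{1/(1+\beta)}\}$.

*The exponent $R\nu$.* We may assume that $R>1$ and $\nu>0$, since otherwise $R\nu\le\beta$. Here the comparator will move briefly whenever a rare symbol occurs.

For $1\le\tau<R$, there is an energy $g$ for which the nonempty box $[g\wedge1,\mathsf L_\tau g]\subset\mathbb R^{\mathcal X}$ misses $\mathcal A$. By separation, some $\Delta\perp\mathcal A$, with positive and negative parts $\Delta^\pm$, satisfies

$$\omega\triangleq\sum_x\Delta^-(x)\,(g(x)\wedge1)-\sum_x\Delta^+(x)\,g^x(x)>0,\tag{3.8}$$

where $g^x\in\mathcal E_\tau(g)$ attains $\mathsf L_\tau g(x)$. This expression is linear in $\Delta$ on each orthant. We may therefore choose $\Delta$ from a fixed finite set, consisting of generators of the intersections of $\mathcal A^\perp$ with the orthants.

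We need a quantitative form of (3.8). Along some sequence $\tau_j\uparrow R$, the vector $\Delta$, the set $\{g<\tau\}$ and a zero of $g$ are all fixed. The tuples $(\tau,g,(g^x)_x)$ with these data and with $g^x\in\mathcal E_\tau(g)$ form a convex set, on which $\omega$ is concave. Interpolating between the first tuple and a sufficiently late one gives, for every $\tau\in[\tau_1,R)$, a tuple with

$$\omega\ge c(R-\tau).\tag{3.9}$$

Replacing each $g^x$ by a minimizer can only increase $\omega$. We do so, taking $g^x=g$ when $g(x)\le\tau$. We also scale $\Delta$ so that $\|\Delta\|_\infty\le\min p_0$.

For small $\varepsilon>0$, let $p\propto p_0\varepsilon^g$ and $q_x\propto p_0\varepsilon^{g^x}$. Define

$$P=p+\varepsilon\Delta^-\mathbf 1\{g>1\},\qquad Q=P+\varepsilon\Delta.$$

Since $p\ge\varepsilon p_0$ on $\{g\le1\}$, we have $Q\ge\varepsilon\Delta^+\ge0$. The measures $P$ and $Q$ have the same total mass $\mu\in[1,2]$, and both give mass at most $C\varepsilon$ to $\{g>1\}$. For every $\theta$,

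$$\sum Q\log\frac{p_\theta}p=\sum P\log\frac{p_\theta}p\le\sum P\log\frac Pp\le\varepsilon\log\frac1\varepsilon\,\sum\Delta^-(g-g\wedge1)+C\varepsilon.$$

The middle step uses $\sum P\log(p_\theta/P)\le1-\mu\le0$. The last uses $p\log(P/p)\le P-p$, together with $P/p\le C\varepsilon^{1-g}$ on $\{g>1\}$. On the other hand, $q_x=p$ unless $g(x)>\tau$, so (2.1) gives

$$\sum_xQ(x)\log\frac{q_x(x)}{p(x)}\ge\varepsilon\log\frac1\varepsilon\,\sum_x\Delta^+(x)\big(g(x)-g^x(x)\big)-C\varepsilon.$$

Subtracting, and using $\sum\Delta^+g=\sum\Delta^-g$, we find

$$\sum_xQ(x)\log\frac{q_x(x)}{p_\theta(x)}\ge\varepsilon\Big(\omega\log\frac1\varepsilon-C\Big)\qquad\text{for all }\theta.\tag{3.10}$$

The constant does not depend on the tuple. Choose $\tau=R-C'/\log(1/\varepsilon)$, with $C'$ so large that (3.9) makes the right side at least $\varepsilon$. This level lies in $[\tau_1,R)$ when $\varepsilon$ is small. Moreover, $\|q_x-p\|\le C\varepsilon^\tau\le C\varepsilon^R$, so a move between $p$ and $q_x$ costs at most $C\varepsilon^{R\nu}$ in $\rho_\nu$.

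Now set $\varepsilon=c'(V/T)^{1/(1+R\nu)}$, with $c'$ small. If $T\varepsilon<1$, the constant lower bound from the first construction suffices. Otherwise, draw $x_t$ from $Q/\mu$ and let the comparator use $q_{x_t}$, until $\lceil C''T\varepsilon\rceil$ symbols from $\{g>\tau\}$ have appeared. From then on, draw from $p$ and let the comparator use $p$.

For large $C''$, Markov's inequality shows that the first phase lasts all $T$ rounds with probability at least $1/2$. By (3.10), each of its rounds contributes at least $\varepsilon/2$ to the conditional expected regret. Later rounds contribute a nonnegative amount. The expected regret is thus at least $T\varepsilon/4$. The variation is at most $CT\varepsilon^{1+R\nu}$, which is at most $V$ for small $c'$. ■

## IV. Examples

For the family of all positive distributions, $\tilde g=g\wedge1$ shows that $r=R=1$. Running Algorithm 1 on this family gives an *improper* strategy with the rates for $r=R=1$ against any smaller family. Any worse rate in (1.1) is therefore a cost of staying inside the model.

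Next, consider the binary graphical model of a graph. Its statistics are the products $\prod_{i\in K}x_i$ over the nonempty cliques $K$. The empty graph gives the product Bernoulli family used in [1].

**Proposition 4.1.** If the graph is chordal, then $r=R=1$. Otherwise $R\ge r\ge2$.

*Proof:* In a chordal graph, we can order the vertices so that the earlier neighbors $\pi(i)$ of each vertex $i$ form a clique. Minimizing out the variables in reverse order writes any energy as $g=\sum_ig_i(x_i,x_{\pi(i)})$, with $\min_{x_i}g_i=0$.

Let $m_i$ be the minimum of $g$ with $x_{\pi(i)}$ held fixed. The minimum with $x_i$ also fixed is $m_i+g_i$, and $m_i\le\sum_{j<i}g_j$. Put

$$\tilde g=\sum_i\big[(m_i+g_i)\wedge1-m_i\wedge1\big]\in\mathcal A.$$

This function is at most $g$ and is determined by $g\wedge1$. Hence $\tilde g\le\mathsf L_1g$. By concavity of $z\mapsto z\wedge1$, replacing $m_i$ by $\sum_{j<i}g_j$ can only decrease each summand. The resulting sum telescopes to $g\wedge1$. Thus $R=1$.

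A graph that is not chordal has an induced cycle of length at least four. Divide it into three nonempty arcs. Let $g_0$ count the ones outside the cycle and the disagreeing edges within the arcs. The set $\{g_0=0\}$ is a cube with coordinates $y_1,y_2,y_3$, one for each arc. On this cube, $\mathcal A$ restricts to polynomials of degree at most two. Each such polynomial has the same sum over the points of odd weight as over those of even weight.

Take $g=y_1+(y_2-y_3)^2+3g_0$ and $f=y_1y_2-y_1y_3$. Here the lone $y_1$ is read at a vertex of the first arc, and each quadratic term on the edge joining the two arcs concerned. The set $\{g<2\}=\{g\le1\}$ is the cube without $110$ and $101$, and $f$ vanishes on it. It contains all points of odd weight, so its face contains $110$. Since $f(110)=1$, we get $r\ge2$. ■

Chordal models thus have regret $\widetilde O(1+T^{1/3}V^{2/3})$ over the whole parameter space, even when $V$ is the Hellinger variation. Every other binary graphical model has regret $\Omega(T^{1/3}+\sqrt{TV})$ in that metric.

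The rate $T^{1/3}V^{2/3}$ can also fail for the natural parameter. Take $\phi(x)=x$ on the four points $(0,0),(1,0),(k,\pm1)$, with $k>2$. Using the first coordinate as the energy shows that $r\ge k$. The regret is then at least $cT^\gamma V^{1-\gamma}$, with $\gamma>1/3$.

Our last example separates the two indices.

**Proposition 4.2.** Let $\mathcal X=\{1,\ldots,M\}^2\cup\{(0,0),(M,0),(0,M)\}$, with $M\ge3$, and let $\phi(x)=x$. Then $r\le3/2$ and $R\ge M/2$.

*Proof:* The convex hull is a square, and every energy $g$ vanishes at one of its corners. Let $S=\{g\le1\}$. If $S$ lies in one side, or is not collinear, then $\operatorname{face}S=\operatorname{span}S$.

Otherwise $S$ is collinear and contains a point off both sides through the corner. If the corner had a coordinate equal to $M$, the projection of that point onto the corresponding side would belong to $S$, contradicting collinearity. So the corner is the origin, and $g(i,j)=\alpha i+\beta j$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. The set $\{g\le3/2\}$ then contains $(0,0)$, $(1,1)$, and one of $(1,2),(2,1)$. These points span $\mathcal X$, so $r\le3/2$.

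For $\tau\ge1$, take $g=\tau(i+j)$. Its fiber at level $\tau$ contains $\tau(i/M+j)$ and $\tau(i+j/M)$. Any $\tilde g$ in the definition of $R$ therefore vanishes at the origin and is at most $\tau$ at $(M,0)$ and $(0,M)$. This forces $1\le\tilde g(1,1)\le2\tau/M$. ■

For each of these two-parameter families, the regret against constant comparators is $\widetilde O(T^{1/4})$. A unit of variation in the natural parameter costs $\widetilde O(T^{1/3})$. A unit of Hellinger variation forces $\Omega(T^{M/(M+4)})$, and this exponent tends to one as $M$ grows.

## V. Summary

We have removed the curvature and compactness assumptions from the tracking theorem of [1] for every exponential family on a finite alphabet. Two polyhedral indices determine the minimax exponents across a scale of variation measures, and a single calibrated strategy attains them on every time interval.

The upper and lower bounds differ by a factor $O(\log^5T)$, and their constants depend on the family. The running time is polynomial in $T$, but its degree grows with the alphabet size, so the algorithm is far more expensive than mirror descent. We have not determined whether comparably simple updates can achieve (1.1).
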